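# A short proof that cut-norm approximations of the identity have linear rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon proved that a real $n$ by $n$ matrix within cut-norm distance $n/16$ of the identity has rank at least $cn$, for an absolute constant $c>0$. We give a proof of a few lines, using one vector in the kernel of the matrix, chosen by a classical extremal argument from the theory of widths. It shows that a matrix within distance $\epsilon n$ of the identity has rank at least $\lceil (1-4\epsilon)n\rceil$. For $0\le\epsilon\le 1/4$ this is optimal up to an additive 1. In particular, the best constant in Alon's theorem is $c=3/4$.

Keywords: cut-norm, low rank approximation.
AMS Subject Classification: 15A60

## 1 The main results

For a real matrix $W=(w_{ij})$ write

$$\|W\|_C=\max_{I,J}\Big|\sum_{i\in I,\,j\in J}w_{ij}\Big|,$$

where $I$ ranges over sets of rows and $J$ over sets of columns. This is the *cut-norm* of $W$. A *cut matrix* is a matrix that is constant on some $I\times J$ and zero elsewhere, so a sum of $k$ cut matrices has rank at most $k$.

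Frieze and Kannan [4] showed that $O(1/\epsilon^2)$ cut matrices suffice to approximate an $n$ by $n$ matrix with entries in $[-1,1]$ to within $\epsilon n^2$ in this norm. Alon [1] studied binary matrices with $m$ ones, allowing an error of only $\epsilon m$. His main theorem concerns the identity matrix $A$, and states that $\|A-B\|_C\le n/16$ forces $\operatorname{rank}(B)\ge cn$. His proof gives $c=1/2312$ for large $n$. We prove the theorem for all $n$, in the following sharp form.

**Theorem 1.1** *Let $A$ be the $n$ by $n$ identity matrix.*

*(i) Every real $n$ by $n$ matrix $B$ satisfies*

$$\operatorname{rank}(B)\ \ge\ n-4\|A-B\|_C .$$

*In particular, if $\|A-B\|_C\le n/16$ then $\operatorname{rank}(B)\ge 3n/4$.*

*(ii) For every integer $1\le r\le n$ there is a sum $B$ of $r$ cut matrices with $\|A-B\|_C\le (n-r+1)/4$.*

Thus, for $0\le \epsilon\le 1/4$, the least rank of a matrix within distance $\epsilon n$ of the identity is either $\lceil(1-4\epsilon)n\rceil$ or one more. The same holds for the least number of cut matrices.

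The proof in [1] has three stages. Khinchin's Inequality is used to discard the rows of $B$ of large Euclidean norm. Averaging over random signs, pairings and subsets then shows that what remains has large trace. Finally, an inequality between rank, trace and Frobenius norm is applied after symmetrization. We need none of these steps. We take a vector $x\in[-1,1]^n$ with $Bx=0$ and many coordinates equal to 1, and add up the corresponding rows of the equation $(A-B)x=x$.

The choice of $x$ is not new. It is the standard step in the theorem of Pietsch [6] and Stesin [8] on the widths of $\ell_p$-balls (see [7], Chapter VI), and combinatorialists know it from the work of Beck and Fiala [3]. Indeed, a special case of the Pietsch–Stesin theorem states that $\|A-B\|_{\infty\to1}\ge n-\operatorname{rank}(B)$, where $\|\cdot\|_{\infty\to1}$ is the operator norm from $\ell_\infty$ to $\ell_1$. Together with the standard inequality $\|W\|_{\infty\to1}\le4\|W\|_C$, this implies part (i). Our contribution is to observe that their argument proves Alon's theorem, with the optimal constant. We are not aware of an earlier mention of this. Below we carry out the argument directly for the cut-norm, without quoting either fact.

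The second theorem of [1] treats denser matrices. We include it for completeness, with an explicit constant and no divisibility assumptions. Here $\|A\|_F^2=\sum_{i,j}a_{ij}^2$.

**Theorem 1.2** *Let $n\le m\le n^2$ be positive integers.*

*(i) Some $n$ by $n$ binary matrix $A$ with exactly $m$ ones has the following property: every real matrix $B$ with $\|A-B\|_C\le m/16$ has rank at least $n^2/(36m)$.*

*(ii) For every $\epsilon>0$, each real $n$ by $n$ matrix $A$ with $\|A\|_F^2\le m$ lies within cut-norm distance $\epsilon m$ of a sum of at most $n^2/(\epsilon^2m)$ cut matrices.*

Part (i) follows from Theorem 1.1 by the reduction in [1], and part (ii) is the argument of [4]. We claim no simplification of these two steps.

## 2 Proofs

We begin with the classical fact mentioned above.

**Lemma 2.1** *If $B$ is a real $n$ by $n$ matrix of rank $r$, then $Bx=0$ for some $x\in[-1,1]^n$ having at least $n-r$ coordinates in $\{-1,1\}$.*

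**Proof:** Among the vectors $x\in[-1,1]^n$ with $Bx=0$ (the zero vector is one), choose one for which $F=\{j:|x_j|<1\}$ is smallest. If $|F|>r$, the columns of $B$ indexed by $F$ are linearly dependent, so $Bz=0$ for some $z\ne0$ supported on $F$. Increase $t$ from 0 until a coordinate of $x+tz$ indexed by $F$ first reaches $\pm1$. The resulting vector contradicts the choice of $x$. Hence $|F|\le r$. □

**Proof of Theorem 1.1(i):** Put $r=\operatorname{rank}(B)$ and $W=A-B$, and take $x$ from the lemma, so that $Wx=x$. Replacing $x$ by $-x$ if necessary, we may assume that $I=\{i:x_i=1\}$ has at least $(n-r)/2$ elements. Let $c_j=\sum_{i\in I}w_{ij}$. Then

$$\frac{n-r}{2}\ \le\ |I|\ =\ \sum_{i\in I}(Wx)_i\ =\ \sum_j c_jx_j\ \le\ \sum_{j:\,c_j>0}c_j-\sum_{j:\,c_j<0}c_j\ \le\ 2\|W\|_C,$$

because each of the last two sums is the sum of the entries of a submatrix of $W$. □

This is the whole proof of Alon's theorem. We turn to its sharpness and to denser matrices.

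**Proof of Theorem 1.1(ii):** The case $r=1$ appears in [1], and we pad that example with an identity block. Put $k=n-r+1$. Let $B$ be block diagonal, with a $k$ by $k$ block of entries $1/k$ followed by the identity matrix of order $r-1$. Then $B$ is a sum of $r$ cut matrices, and $A-B$ vanishes outside the first block. For $I,J\subset\{1,\ldots,k\}$, the entries of $A-B$ in $I\times J$ add up to

$$|I\cap J|-\frac{|I||J|}{k}.$$

This is $k$ times the covariance of the indicators of $I$ and $J$ under the uniform distribution on $\{1,\ldots,k\}$. An indicator has variance at most $1/4$, so Cauchy–Schwarz gives $\|A-B\|_C\le k/4$. □

**Proof of Theorem 1.2:** (i) If $m\ge n^2/36$ then any binary matrix with $m$ ones will do, since its cut-norm is $m$ and hence $B\neq0$. Otherwise put $s=\lceil 2m/n\rceil$ and $t=\lfloor m/s^2\rfloor$. As $s\le 3m/n$, we have $s^2\le m$ and $s\le n/2$. Therefore

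$$t\ge \frac{m}{2s^2}\qquad\text{and}\qquad (t+1)s\le \frac ms+s\le n.$$

We can thus fix $t+1$ disjoint $s$ by $s$ diagonal blocks. Define $A$ by filling the first $t$ blocks with ones, placing the remaining $m-ts^2<s^2$ ones in the last block, and setting all other entries to zero.

Let $P$ be the $n$ by $t$ matrix whose columns are the indicator vectors of the index sets of the first $t$ blocks. Then $s^{-2}P^TAP$ is the identity matrix of order $t$. Every submatrix sum of $P^T(A-B)P$ is a submatrix sum of $A-B$, so $\|P^T(A-B)P\|_C\le m/16$. Applying Theorem 1.1(i) to $s^{-2}P^TBP$ gives

$$\operatorname{rank}(B)\ \ge\ \operatorname{rank}(P^TBP)\ \ge\ t-\frac{m}{4s^2}\ \ge\ \frac{m}{4s^2}\ \ge\ \frac{n^2}{36m}.$$

(ii) Initially let $W=A$. Whenever some submatrix $I\times J$ of $W$ has sum $\sigma$ with $|\sigma|>\epsilon m$, subtract from $W$ the cut matrix equal to $\sigma/(|I||J|)$ on $I\times J$. This lowers $\|W\|_F^2$ by $\sigma^2/(|I||J|)>\epsilon^2m^2/n^2$. Since $\|W\|_F^2\le m$ at the start, there are at most $n^2/(\epsilon^2m)$ subtractions, after which $\|W\|_C\le\epsilon m$. □

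## 3 Concluding remarks

- The proof of Theorem 1.1(i) is constructive. Starting at $x=0$, the move in Lemma 2.1 is made at most $n-r$ times, and each move requires solving one homogeneous linear system. The set $I$, together with either $\{j:c_j>0\}$ or $\{j:c_j<0\}$, then gives a submatrix of $A-B$ whose sum has absolute value at least $(n-r)/4$.

- Theorem 1.1(i) extends to any matrix with a large eigenspace. Suppose a real $n$ by $n$ matrix $M$ has a real eigenvalue $\lambda\ne0$ whose eigenspace $E$ has dimension $d$. Then $\|M-B\|_C\ge|\lambda|(d-r)/4$ for every real $B$ of rank $r$. To see this, let $A$ be the identity and apply the theorem to $A-(M-B)/\lambda$. This matrix vanishes on $E\cap\ker B$, so its rank is at most $n-d+r$.

- Lower bounds for the cut-norm are often derived from Grothendieck's Inequality, see [2] and, for matrices of low rank, [5]. That method applies here too, by pairing $A-B$ with the orthogonal projection onto $\ker B$. However, it relies on a much deeper result than Lemma 2.1, and it multiplies the factor 4 in Theorem 1.1(i) by Grothendieck's constant.
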